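\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{example}{Example}[section]

\newcommand{\ov}{\mathbin{\overline{\triangleright}}}
\newcommand{\un}{\mathbin{\underline{\triangleright}}}
\newcommand{\col}{\operatorname{col}}

\title{Separating the bridge numbers of virtual knots by hand}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pongtanapaisan, Vo and Nguyen showed that virtual knots with any fixed first bridge number can have arbitrarily large second bridge number. This paper gives a short proof. We write down a Gauss code with exactly $m$ overbridges, and we obtain its biquandle colorings from one identity in the field with four elements. The proof needs no Wirtinger numbers, no enumeration of colorings and no connected sums. The same codes realize every pair of bridge numbers $b_1<b_2$.
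\end{abstract}

\section{Introduction}

The bridge number of a classical knot can be found by counting either overbridges or local maxima. For Kauffman's virtual knots \cite{Kau}, the two counts lead to different invariants, the \textit{first bridge number} $b_1$ and the \textit{second bridge number} $b_2$ \cite{NS}. Pongtanapaisan, Vo and Nguyen \cite[Theorem 3.1]{PVN} proved that, for each $m\geq 1$, the invariant $b_2$ is unbounded on virtual knots with $b_1=m$. Khandhawit, Pongtanapaisan and Wang \cite[Theorem 1.1]{KPW} later showed that all pairs $1\leq b_1\leq b_2$ occur.

Both proofs use connected sums whose diagrams have more than $m$ overbridges. To show that a diagram with $m$ overbridges exists, they invoke the theorem that $b_1$ equals the Wirtinger number \cite{Pon}. To bound $b_2$, they list the sixteen colorings of a summand by a biquandle of order four, and then glue colorings by induction. The Wirtinger number theorem is also the tool used to prescribe $b_1$ in the recent work \cite{BCMS}.

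We keep the coloring bounds and the biquandle of \cite{PVN}, and we change the knots so that the other steps disappear. The main observation concerns a strand that passes over two crossings of the same sign, and a second strand that passes under them in the opposite order. The identity $(x*y)*(y*x)=y$ in the biquandle allows both strands to change from any color $x$ to any color $y$. Each such pair of crossings therefore supplies a free color. Since the first strand only goes over, any number of these pairs fit along a single overbridge.

Two further ingredients have appeared before. Chantis and Pongtanapaisan \cite[Lemma 3.12]{CP} describe the biquandle by matrices over $\mathbb{F}_2$ and verify its axioms that way; see also \cite{BKSV}. Our formula is theirs, written in $\mathbb{F}_4$. The idea of inserting crossings that create Fox colorings without disturbing the colorings by this biquandle is used in \cite{KPW}.

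\subsection*{Plan of the paper}
Section \ref{sec:prelim} fixes the terminology. Section \ref{sec:main} proves the coloring bounds and the theorem, and then computes $b_2$ exactly for our examples. Apart from basic facts about Gauss codes, the only result we quote is the invariance of the number of biquandle colorings. Section \ref{sec:end} has closing remarks.

\section{Preliminaries}\label{sec:prelim}

\subsection{Virtual knots and their Gauss codes}
A \textit{diagram} is an oriented, generically immersed circle in the plane, each of whose double points is a classical or a virtual crossing. A \textit{virtual knot} is a class of diagrams under the classical and virtual Reidemeister moves. Below, ``crossing'' means classical crossing.

Going once around a diagram, write $c$ on passing over the crossing $c$, and $-c$ on passing under it. The resulting cyclic word is the \textit{Gauss code}. Every such word, with any choice of crossing signs, comes from a diagram and determines a unique virtual knot \cite{Kau}. A \textit{short arc} is the part of the diagram between two consecutive entries of the code.

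\subsection{The bridge numbers: two geometric complexities}
An \textit{overbridge} is a maximal cyclic run of overcrossings in the Gauss code. By convention, a diagram without crossings has one overbridge.

\begin{definition}
For a virtual knot $K$, let $b_1(K)$ be the least number of overbridges in a diagram of $K$. Let $b_2(K)$ be the least number of local maxima of the height function on a diagram of $K$ in general position.
\end{definition}

\section{Estimation from colorings: the gap between $b_1$ and $b_2$}\label{sec:main}

A \textit{biquandle} is a set $X$ with operations $\un$ and $\ov$ such that, for all $x,y,z\in X$,
\begin{enumerate}
\item[(i)] $x\un x=x\ov x$;
\item[(ii)] the maps $t\mapsto t\un y$, $t\mapsto t\ov y$ and $S(u,v)=(v\ov u,\,u\un v)$ are bijections;
\item[(iii)] $(x\un y)\un(z\un y)=(x\un z)\un(y\ov z)$,\\
$(x\un y)\ov(z\un y)=(x\ov z)\un(y\ov z)$,\\
$(x\ov y)\ov(z\ov y)=(x\ov z)\ov(y\un z)$.
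\end{enumerate}

An \textit{$X$-coloring} assigns an element of $X$ to each short arc, subject to the following rule. View a crossing with both strands pointing down. If the left ends of the understrand and the overstrand have colors $x$ and $y$, then their right ends have colors $x\un y$ and $y\ov x$, respectively. It is a standard fact that, for finite $X$, all diagrams of a virtual knot $K$ have the same number $\col_X(K)$ of $X$-colorings \cite{EN,FJK}. We use two biquandles.

\begin{example}
Let $F=\mathbb{Z}/3$ with $x\un y=-x-y$ and $x\ov y=x$. This gives the usual Fox colorings. An overstrand keeps its color $y$, and a strand passing under it changes from $x$ to $-x-y$.
\end{example}

\begin{example}
Let $Y=\mathbb{F}_4=\{0,1,\omega,\omega^2\}$, where $\omega^2=\omega+1$, and let both operations be
\[
x*y=\omega x^2+y^2 .
\]
Squaring is an additive involution of $\mathbb{F}_4$ and $\omega^3=1$. Hence $t\mapsto t*y$ is a bijection, and
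\[
(x*y)*(z*t)=x+\omega y+\omega^2z+t .
\]
For $t=y$, the right side is $x+\omega^2(y+z)$. This is symmetric in $y$ and $z$, which is axiom (iii). For $z=y$ and $t=x$, we get
\begin{equation}\label{eq:key}
(x*y)*(y*x)=y .
\end{equation}
Thus $S^2(u,v)=(v,u)$, so $S$ is a bijection. Axiom (i) is automatic, and $Y$ is a biquandle. At a positive crossing $c$, the coloring rule read along the orientation is
\begin{equation}\label{eq:rule}
x\xrightarrow{\;-c\;}x*y,\qquad\qquad y*x\xrightarrow{\;\;c\;\;}y .
\end{equation}
\end{example}

The next bounds are known (see \cite[Section 3]{PVN}), and we include their proofs.

\begin{proposition}\label{prop:bounds}
Every virtual knot $K$ satisfies $\col_F(K)\leq 3^{b_1(K)}$ and $\col_Y(K)\leq 4^{b_2(K)}$.
\end{proposition}

\begin{proof}
In a Fox coloring, each overbridge has a single color. These colors determine all the others as we walk along the knot, because at each undercrossing the color overhead is known. This gives the first bound.

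In a $Y$-coloring, any two adjacent ends of a crossing determine the two left colors by axiom (ii), and so they determine all four colors. Sweep a horizontal line down the diagram. At each crossing the two upper colors determine the two lower ones, so a choice arises only at a local maximum. This gives the second bound.
\end{proof}

We now define the knots. Fix $m,n\geq 1$ and put $k=m+n$. Take crossings $p_j,q_j$ for $1\leq j\leq k$ and $r_i,s_i$ for $1\leq i\leq m$, all of positive sign. Form the words
\[
O_j=(p_j,\,q_j),\qquad U_j=(-q_j,\,-p_j),\qquad W_i=(r_i,\,-s_i,\,V_i,\,-r_i,\,s_i),
\]
where $V_i=U_i$ for $i<m$ and $V_m=U_mU_{m+1}\cdots U_k$. Let $K_{m,n}$ be the virtual knot with Gauss code
\[
O_1O_2\cdots O_k\;W_1W_2\cdots W_m .
\]
For instance, $K_{1,1}$ has the code $\{1,2,3,4,5,-6,-2,-1,-4,-3,-5,6\}$.

\begin{theorem}\label{thm:main}
For all $m,n\geq 1$, we have $b_1(K_{m,n})=m$ and $b_2(K_{m,n})\geq m+n$. In particular, $\lim_{n\to\infty}\bigl(b_2(K_{m,n})-b_1(K_{m,n})\bigr)=\infty$.
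\end{theorem}

\begin{proof}
\textbf{Claim 1}: $b_1(K_{m,n})=m$.

The overbridges of the code are $(s_m,O_1,\dots,O_k,r_1)$ and $(s_{i-1},r_i)$ for $2\leq i\leq m$. Hence $b_1(K_{m,n})\leq m$.

Choose any $x_1,\dots,x_m\in F$, put $x_{m+1}=x_1$, and give the color $x_i$ to the overbridge containing $r_i$. Each $U_j$ passes twice under the color $x_1$, so it ends with the color it started with. From one overbridge to the next, the colors are therefore
\[
x_i\xrightarrow{\;-s_i\;}-x_i-x_{i+1}\xrightarrow{\;V_i\;}-x_i-x_{i+1}\xrightarrow{\;-r_i\;}x_{i+1}.
\]
So all $3^m$ choices extend to Fox colorings, and Proposition \ref{prop:bounds} gives $b_1(K_{m,n})\geq m$.

\medskip
\textbf{Claim 2}: $b_2(K_{m,n})\geq k$.

For any $x,y\in Y$, we can color $O_j$ and $U_j$ so that both lead from $x$ to $y$:
\begin{equation}\label{eq:free}
x\xrightarrow{\;p_j\;}y*x\xrightarrow{\;q_j\;}y,
\qquad\qquad
x\xrightarrow{\;-q_j\;}x*y\xrightarrow{\;-p_j\;}y .
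\end{equation}
At $q_j$, this is rule \eqref{eq:rule}. At $p_j$, it is rule \eqref{eq:rule} for the pair $(x*y,\,y*x)$, by \eqref{eq:key}.

For any $u,v\in Y$, we can carry $u$ through $(r_i,-s_i)$ and $v$ through $(-r_i,s_i)$ unchanged. Indeed, choose $w$ with $w*v=u$ and use
\begin{equation}\label{eq:pass}
u\xrightarrow{\;r_i\;}w\xrightarrow{\;-s_i\;}u,
\qquad\qquad
v\xrightarrow{\;-r_i\;}v*w\xrightarrow{\;s_i\;}v .
\end{equation}
This is rule \eqref{eq:rule} for the pair $(v,w)$ at $r_i$, and for the pair $(w,v)$ at $s_i$.

Now choose any $y_1,\dots,y_k\in Y$ and put $y_{k+1}=y_1$. Without the crossings $r_i$ and $s_i$, the code is $O_1\cdots O_k\,U_1\cdots U_k$. By \eqref{eq:free}, it has a coloring in which both $O_j$ and $U_j$ lead from $y_j$ to $y_{j+1}$. By \eqref{eq:pass}, this coloring extends when the crossings $r_i$ and $s_i$ are put back. Thus $\col_Y(K_{m,n})\geq 4^k$, and Proposition \ref{prop:bounds} gives $b_2(K_{m,n})\geq k$.
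\end{proof}

\paragraph{Computing the second bridge number exactly:}
The theorem of \cite{PVN} is now proved. We add that the bound on $b_2$ is sharp, which also recovers the cases $b_1<b_2$ of \cite[Theorem 1.1]{KPW}.

\begin{proposition}
For all $m,n\geq 1$, we have $b_2(K_{m,n})=m+n$.
\end{proposition}

\begin{proof}
It suffices to draw the code with $k$ local maxima. Since $m<k$, the words
\[
(r_m,-s_m,U_m),\qquad (U_k,-r_m,s_m),\qquad U_j\quad(j\neq m,k)
\]
are $k$ disjoint pieces of the code. Call them \textit{rising}, and call the $k$ possibly empty pieces between them \textit{falling}. Place the crossings from top to bottom in the order
\[
p_1,q_1,\dots,p_{k-1},q_{k-1},\quad s_m,r_m,\quad p_k,q_k,\quad r_1,s_1,\dots,r_{m-1},s_{m-1}.
\]
Heights increase along each rising piece. They decrease along each falling piece, since up to minus signs such a piece is a subword of $O_1\cdots O_k,r_1,s_1,\dots,r_{m-1},s_{m-1}$.

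Draw each crossing as a small $\times$ at its height, directing each strand up or down according as its entry lies in a rising or a falling piece. Reflecting a $\times$ in a vertical line keeps these directions and reverses the sign, so we can make every crossing positive. Join the entries of each piece by monotone arcs. Then join consecutive pieces alternately by caps above all the crossings and cups below them. Make all additional intersections virtual. This diagram has the required code and exactly $k$ local maxima.
\end{proof}

\section{Conclusions}\label{sec:end}

The knots $K_{m,n}$ realize $(b_1,b_2)=(m,m+n)$ with $4m+2n$ crossings. The two bridge numbers are controlled by separate sets of crossings. The pairs $p_j,q_j$ supply free colors in $Y$ and leave Fox colors unchanged, while the pairs $r_i,s_i$ supply free Fox colors and leave colors in $Y$ unchanged. We have not tried to minimize the number of crossings, and it would be interesting to know the least number needed for a given pair of bridge numbers.

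\end{document}
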